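\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Hybrid Sequence Models Save Memory over Transformers\\
with Any Attention Mask and Any Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}

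\begin{document}
\maketitle

\begin{abstract}
Cooper, Diakonikolas, Ma and Sala proved that hybrids of state-space and attention layers can be smaller than pure state-space models while using less working memory than pure Transformers. Their proof measures the memory of a Transformer by the length of its sliding windows. We prove a separation that holds for every attention mask, including full attention, and every streaming data structure that supplies the attention outputs. Their selective copying task gives no such separation, so we extend it in two ways. Two-layer hybrids solve both extensions with memory logarithmic in the context length $L$, and pure state-space models still need a large state. On the first extension, every Transformer of polynomial width and polylogarithmic depth and precision needs $\tilde\Omega(L)$ bits of working memory. This is optimal up to polylogarithmic factors, and it persists with approximate caches and short chains of thought. On the second, where the hybrid uses only linear recurrences, we determine the memory needed by exactly rounded $k$-layer Transformers with polynomially many small heads to be $\tilde\Theta(L^{1/k})$. The lower bounds hold on average and use no complexity assumption.
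\end{abstract}

\section{Introduction}

The key-value (KV) cache of a Transformer grows with its context, and on long inputs it dominates the memory used for inference. State-space models (SSMs) such as Mamba \cite{mamba} keep a state of fixed size, but they are poor at retrieval \cite{jelassi}. Hybrid models use both kinds of layers.

Cooper, Diakonikolas, Ma and Sala \cite{cdms} gave a theoretical account of what the combination gains. In their \emph{selective copying} task, the last number token in a context of length $L$ specifies an offset of at most $N$, and the model must output the token at that offset from the end. A pure SSM needs $\Omega(N)$ bits of state, and the windows of a pure Transformer must have total length $\Omega(L)$. A small two-layer hybrid succeeds with a window of length $O(N)$ \cite[Theorems 4.2 and 4.3]{cdms}.

The Transformer bound shows that some layer must look far back. However, \textbf{\emph{a layer can look far back while remembering very little}}. A head that attends to the most recent number token needs to cache only that token. For this reason a pure two-layer Transformer solves selective copying with as little memory as the hybrid (Proposition~\ref{prop pure}). The extension to broader attention patterns is left open in \cite{cdms}. Later separations between hybrids and full attention concern constant depth, and they assume either $\mathsf{TC}^0\neq\mathsf{NC}^1$ \cite{olmo} or constant precision \cite{steifer}.

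We show that \textbf{\emph{the memory advantage of hybrids holds against all attention masks and all cache formats}}. We charge a Transformer only for the memory of the best streaming algorithm that produces its attention outputs. That algorithm may evict, merge or sketch tokens, and it may use unlimited time. We then add \emph{control tokens} to selective copying, which shift the offset. They are either \emph{swaps} of five positions or countdown \emph{timers}. Table~\ref{tab results} summarizes the results. For fixed $N$, the memory gap is exponential on both tasks at every constant depth, and with timers it remains exponential at polylogarithmic depth.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Selective copying & With swaps & With timers\\
\midrule
State of a pure SSM & $\Omega(N)$ \cite{cdms} & $\Omega(N)$ & $\Omega(N)$\\
Recurrent state of the hybrid & $\tilde O(1)$ \cite{cdms} & $O(\log N)$ & $O(\log L)$\\
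Working memory of the hybrid & $\tilde O(N)$ \cite{cdms} & $\tilde O(N)$ & $\tilde O(N)$\\
Working memory of a $k$-layer Transformer & $\tilde O(N)$ for $k\ge2$ & $\tilde\Theta(L^{1/k})$ & $\tilde\Omega(L/k^3)$\\
\bottomrule
\end{tabular}
\caption{Bounds in bits. The last row allows any mask and any cache. It assumes polynomial width and polylogarithmic precision. The entry for swaps also assumes exact rounding, polylogarithmic head dimension and $N\le L^{1/k}$.}
\label{tab results}
\end{table}

Both tasks have small streaming algorithms, namely the hybrids themselves. So the usual argument, that much information must cross some point of the input, is unavailable. We show instead that \textbf{\emph{every Transformer that solves the task has attention outputs that are hard to stream}}, although the answer is easy to stream.

\head{Roadmap of the paper.}
Section~\ref{sec notation} defines the models and their memory. Section~\ref{sec lb} introduces the tasks and states the lower bounds. Section~\ref{sec hybrid} gives the hybrids and the upper bounds for pure Transformers. Related work and all proofs are in the supplementary material.

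\section{Preliminaries and Notations}\label{sec notation}

An input is a string $x=(x_1,\dots,x_L)$ over a vocabulary $\cV$. We write $[n]=\{1,\dots,n\}$. Logarithms are in base $2$, a tilde hides polylogarithmic factors, and all implicit constants are absolute.

\head{Transformer Layer.}
A Transformer has $k$ layers with $d$ scalar \emph{channels} each, so $d$ is the number of heads times the value dimension. The \emph{record} $r_t^\ell$ of position $t$ consists of $x_t$ and the outputs of the first $\ell$ layers at $t$. In particular $r_t^0=x_t$. In layer $\ell$, channel $e$ at position $t$ forms a query $q=q_{e,t}(r_t^{\ell-1})\in\{0,1\}^b$ and computes
\[
 \alpha=\frac{\sum_{s\le t}w_sv_s}{\sum_{s\le t}w_s},\qquad
 w_s=w_{e,s,t}(r_s^{\ell-1},q)\ge0,\qquad v_s=v_{e,s,t}(r_s^{\ell-1},q)\in\R .
\]
The functions $q_{e,t},w_{e,s,t},v_{e,s,t}$ are arbitrary and may differ between layers, provided the denominator is always positive. The channel outputs the $p$-bit \emph{code} $\rho(\alpha)$, where the rounding map $\rho:\R\to[2^p]$ is nondecreasing and onto. The model's answer is an arbitrary function of $r_L^k$.

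The residual stream of a standard Transformer is a function of the position and its record. The definition therefore allows arbitrary MLPs, normalizations and positional encodings. Softmax attention under any mask is the case in which $w_s$ is either zero or the exponential of a score. For a standard head, $b$ is the head dimension times the precision of the query. Throughout,
\[
 \lambda:=p+\log(kdL),
\]
which is $O(\log L)$ at polynomial size and logarithmic precision.

\head{Approximate Attention.}
To cover lossy compression, we give the model a tolerance $\eta\ge0$. A code $y$ is \emph{admissible} if $\rho(\alpha-\eta)\le y\le\rho(\alpha+\eta)$. An \emph{execution} is a choice of admissible codes, made layer by layer, with each layer reading the codes chosen below it. The model \emph{solves} an input if every execution gives the correct answer. When $\eta=0$, the only execution is the usual forward pass.

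\head{State-Space Model Layer.}
As in \cite{jelassi,cdms}, an SSM layer has a finite state space $\cS$, an arbitrary update rule and an arbitrary output map. Its size is measured by $\log|\cS|$.

\head{Memory Budget.}
A \emph{cache} for layer $\ell$ is a deterministic machine with a fixed initial state. At step $t$ it maps its state, $t$ and $r_t^{\ell-1}$ to a new state and to $d$ codes for position $t$. Its codes must be admissible whenever its input comes from an execution of the first $\ell-1$ layers. A Transformer has \emph{working memory} $W$, for an integer $W\ge1$, if each layer has a cache with at most $2^W$ states.

An ordinary KV cache is one example. When $\eta=0$, any one-pass algorithm that computes the codes of all layers from the tokens is a cache for each layer. A cache can always store the whole input, so $W=O(L\log|\cV|)$ suffices when $\eta=0$.

\section{Shifted Selective Copying and Limitations of Pure Models}\label{sec lb}

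\begin{definition}[Shifted Selective Copying]\label{def task}
Let $\cV=\cM\cup\cN\cup\cC$ consist of $M\ge2$ words, the number tokens $\#1,\dots,\#N$, and a set of control tokens. Assume $N\ge10$ and $L\ge2N$. Let $\nu_t$ be the value of the last number token among $x_1,\dots,x_t$, or $1$ if there is none. A \emph{shift} $\chi_t$ starts at $\chi_0=0$ and evolves in one of two ways.
\begin{itemize}[leftmargin=*]
\item \textbf{Swaps.} The control tokens are the ten transpositions of $\{0,\dots,4\}$. Such a token is applied to the shift, and other tokens leave the shift unchanged.
\item \textbf{Timers.} The control tokens are $\langle0\rangle,\dots,\langle2L\rangle$. If $\chi_{t-1}>0$, then $\chi_t=\chi_{t-1}-1$. Otherwise $\chi_t=a$ if $x_t=\langle a\rangle$, and $\chi_t=0$ if $x_t\notin\cC$.
\end{itemize}
The goal is to output $x_{L+1-o}$, where $o=\min\{N,\nu_L+\chi_L\}$.
\end{definition}

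Both tasks are function compositions $F(u(x),v(x))$ in the sense of \cite{cdms}, with $u$ the last $N$ tokens and $v$ the offset. On inputs without control tokens, both are selective copying.

Our hard distributions share a \emph{standard form}. The last $N$ tokens, called the \emph{tail}, are $N-1$ independent uniform words followed by an independent uniform token from $\{\#2,\dots,\#(N-4)\}$. The first $L-N$ tokens are independent of the tail, and they determine a shift $\chi_L\in\{0,\dots,4\}$.

\subsection{Limitations of SSMs}

The entropy argument of \cite{cdms} carries over. We repeat it in Appendix~\ref{app ssm}, so that both kinds of pure model are seen to fail on the same distribution.

\begin{theorem}\label{th ssm}
Fix either task and any distribution of standard form. A composition of SSM layers with state spaces $\cS_1,\dots,\cS_k$ that is correct with probability $90\%$ has $\sum_i\log|\cS_i|=\Omega(N\log M)$.
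\end{theorem}

\subsection{Limitations of Transformers}

Our main result is a nearly linear bound for timers.

\begin{theorem}\label{th timers}
For all $k,d,p$ there is a distribution of standard form with the following property. Every Transformer with these parameters that solves the task with timers with probability $90\%$ has working memory
\[
 W=\Omega\!\left(\frac{L}{(k\lambda)^3}\right).
\]
This holds for every query length $b$ and every tolerance $\eta\ge0$.
\end{theorem}

The width enters only through its logarithm, and the bound is still polynomial at depth $L^{0.3}$ when $\lambda$ is polylogarithmic.

The proof turns a cache into a communication protocol. Split the input into independent consecutive blocks $X_1,\dots,X_{c+1}$ of fixed lengths, and give $X_i$ to player $i$. A \emph{revealing protocol} of bandwidth $\Lambda$ has rounds $j=1,\dots,c-1$. In round $j$, public coins are tossed and recorded on a shared board. Players $j+1,\dots,c+1$ then write $\Lambda$ bits each, in turn. Finally, all of $X_j$ is published on the board.

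\begin{lemma}\label{lm simulation}
Let $h=\lceil\log(100\,kdL2^p)\rceil$ and $c=k(h+1)+1$. Consider any Transformer with working memory $W$ and any distribution with $c+1$ independent blocks. There is a revealing protocol of bandwidth $3W$ after which, with probability at least $0.99$, player $c+1$ outputs the answer of some execution.
\end{lemma}

The obstacle is that a small cache need not give a short summary of any single block. Earlier tokens with large weights can hide most of a block, and which part is hidden depends on those tokens. We get around this by running the cache on three resampled copies of $X_j$ before the true one is published. Each rounding decision compares a sum with a threshold, so it is monotone in the contribution of $X_j$. By symmetry, the three copies settle the decision for the true block with probability at least $1/2$. Thus $O(\lambda)$ rounds settle a whole layer. This use of symmetry follows the inference argument of Kane, Lovett, Moran and Zhang \cite{klmz} in active learning.

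Timers can encode a pointer that moves from each block into the next. An argument in the style of Nisan and Wigderson \cite{nw} shows that a revealing protocol cannot follow the pointer past the published blocks. Appendices~\ref{app simulation} and~\ref{app timers} give the proofs, together with an extension to randomized caches (Remark~\ref{rem random}) and the following consequence.

\begin{corollary}\label{cor cot}
If the Transformer generates $T$ intermediate tokens before answering, then Theorem~\ref{th timers} holds with $k(T+1)$ in place of $k$.
\end{corollary}

The hybrid for timers uses a nonlinear recurrence. The next theorem separates Transformers from hybrids whose recurrences are linear.

\begin{theorem}\label{th swaps}
For every $k$ there is a distribution of standard form with the following property. Every $k$-layer Transformer with $\eta=0$ that solves the task with swaps with probability $90\%$ has working memory $W$ satisfying
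\[
 W\cdot\big(\log L+\min\{W,\;b+\lambda\}\big)=\Omega(L^{1/k}).
\]
In particular $W=\Omega(L^{1/k}/(b+\lambda))$. With no restriction on width, head dimension or precision, $W+\log L=\Omega(L^{1/(2k)})$.
\end{theorem}

Here the players cannot simply announce states of the cache, since a state might contain the product of the swaps. We use only the part of the state that affects future attention outputs. This part is a vector of rounded sums that takes at most $2^W$ values, so every function of it is a polynomial of degree at most $W$ with controlled coefficients. Such a polynomial has almost no correlation with a long product in the alternating group $A_5$. The proof is in Appendix~\ref{app swaps}.

\section{Hybrid Models for Shifted Selective Copying}\label{sec hybrid}

We follow the design of \cite{cdms}: a recurrence computes the offset, and windowed attention retrieves the token. The proofs for this section are in Appendix~\ref{app constructions}.

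\begin{theorem}\label{th hybrid}
Each task is solved on every input by one SSM layer followed by one softmax head with window $N$. Apart from fixed token and position encodings, the model has $O(1)$ parameters of $O(\log(L|\cV|))$ bits each. Its working memory is $O(N\log|\cV|+\log L)$. For swaps, the recurrence is linear in the state and has $5N$ states. For timers, it is a ReLU recurrence with $N(2L+1)$ states.
\end{theorem}

\head{Comparison with Pure Transformers.}
The first part of the next proposition shows that the original task had to be extended. The second shows that the exponent $1/k$ in Theorem~\ref{th swaps} is optimal.

\begin{proposition}\label{prop pure}
The following Transformers exist, with $\eta=0$ and $p=O(\log|\cV|)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A two-layer model with $d=1$ and $W=O(N\log|\cV|)$ that solves every input without control tokens.
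\item For every $k$, a $k$-layer model with $b=0$, $d=O(L^{1/k}+N)$ and $W=O(L^{1/k}+N\log|\cV|)$ that solves the task with swaps on every input.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The memory advantage of hybrids does not depend on restricting Transformers to sliding windows. Against arbitrary masks and caches, replacing one linear recurrence by $k$ attention layers can cost $\tilde\Theta(L^{1/k})$ bits. Replacing one nonlinear recurrence can cost nearly as much as storing the input.

The results have three limits. First, they bound memory, and they do not rule out small Transformers that keep a full cache; the impossibility result of \cite{olmo} remains conditional. Second, a cache must supply admissible attention outputs. An eviction rule that changes those outputs on purpose can act as a recurrent layer and is not covered. Neither is top-$K$ selection, where the weight of one token depends on the others. Third, Theorem~\ref{th swaps} requires $\eta=0$. We leave open its extension to lossy caches, as well as the optimal dependence on $k$ in Theorem~\ref{th timers}.

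\newpage
\appendix
\section*{Supplementary Material}
Appendix~\ref{app related} discusses earlier work. Appendix~\ref{app lb} proves the lower bounds, and Appendix~\ref{app constructions} gives the constructions.

\section{Related Works}\label{app related}

\noindent\textbf{Hybrid Architectures.}
The closest work is \cite{cdms}, whose task and hybrid design we extend. Its sequel \cite{ordering} compares layer orderings, again with windowed attention. Merrill et al.\ \cite{olmo} separate hybrids from fixed-depth Transformers on state-based recall, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Our task with swaps is modeled on their combination of state tracking and recall. Steifer \cite{steifer} gives an unconditional separation at constant precision, using the hardness of parity. These two results apply to Transformers with a full cache. Ours bound the cache, with no conjecture and at growing precision and depth.

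\head{Lower Bounds for Deep Models.}
Chen, Peng and Wu \cite{cpw} prove unconditional width bounds for multi-layer Transformers. Ye et al.\ \cite{ye} show that their task stays hard after recurrent layers are added. Sanford, Hsu and Telgarsky \cite{sht} use pointer chasing to bound recurrent models and particular efficient forms of attention. These results do not exhibit an advantage of recurrence.

\head{KV Cache Compression.}
Space lower bounds for streaming attention \cite{ho,streaming} choose the keys and values adversarially. They show that some attention layers are hard to compress, but a given task might be solved by layers that compress well. Gelberg et al.\ \cite{gelberg} study how to train such models. Our theorems give tasks with small streaming algorithms on which no choice of weights has a cache with few bits.

\section{Omitted Proofs in Section~\ref{sec lb}}\label{app lb}

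We use the form of attention through one observation. For $1\le y<2^p$, the set $\{\rho>y\}$ is a half-line with some endpoint $\theta_y$. Clearing the denominator of $\alpha$ gives
\begin{equation}\label{eq threshold}
\begin{aligned}
 \rho(\alpha+\eta)>y&\iff \Phi^+:=\sum_{s\le t}w_s(v_s+\eta-\theta_y)\in I_y^+,\\
 \rho(\alpha-\eta)\le y&\iff \Phi^-:=\sum_{s\le t}w_s(\theta_y+\eta-v_s)\in I_y^-,
\end{aligned}
\end{equation}
where each of $I_y^+,I_y^-$ is $[0,\infty)$ or $(0,\infty)$. Each statement thus remains true when its sum increases.

Both Transformer bounds end with the following lemma. Distances between distributions are in total variation.

\begin{lemma}\label{lm guess}
Consider a distribution of standard form and a random variable $\tau$ such that $\chi_L$ and the tail are independent given $\tau$. Suppose the law of $\chi_L$ given $\tau$ has expected distance at most $\varepsilon$ from the uniform law on $\{0,\dots,4\}$. Then any function of $\tau$ and the tail equals the correct answer with probability at most $0.78+\varepsilon$.
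\end{lemma}

\begin{proof}
At a cost of $\varepsilon$, replace $\chi_L$ by an independent uniform shift. The five shifts select five independent uniform words. Let $\mathrm{fr}(u)$ be the fraction of these words that equal $u$. The success probability is at most
\[
 \E\max_u\mathrm{fr}(u)\le\Big(\E\sum_u\mathrm{fr}(u)^2\Big)^{1/2}
 =\Big(\frac15+\frac4{5M}\Big)^{1/2}<0.78.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th ssm}}\label{app ssm}

\begin{proof}
Fix the first $L-N$ tokens so that the conditional error is at most $0.1$. This fixes $\chi_L$. The last token then selects uniformly among $N-5$ independent uniform words $u_i$. Let $s$ be the joint state of all layers before that token, and let $\varepsilon_i$ be the error when $u_i$ is selected. Fano's inequality gives $H(u_i\mid s)\le H_2(\varepsilon_i)+\varepsilon_i\log M$, where $H_2$ is the binary entropy. By concavity, the average of these bounds is at most $H_2(0.1)+0.1\log M\le0.57\log M$. Hence
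\[
 \sum_i\log|\cS_i|\ge I(s;u_1,\dots,u_{N-5})\ge0.43\,(N-5)\log M.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm simulation}}\label{app simulation}

\begin{proof}
Every message depends only on the board and on one block, so the blocks are always independent given the board. Call an input \emph{consistent} if it has positive probability given the board. The consistent inputs form a product set, which only shrinks as the protocol runs.

The protocol has $k$ stages of $h+1$ rounds each. It may \emph{give up} at the end of a stage, after which the players write only zeros. If it has not given up, the following invariant holds after stage $\ell$.
\begin{quote}
The board determines maps $R_1^\ell,\dots,R_{c+1}^\ell$ such that, for every consistent input $X$, the concatenation $R^\ell(X):=(R_1^\ell(X_1),\dots,R_{c+1}^\ell(X_{c+1}))$ is the sequence of records of an execution of the first $\ell$ layers on $X$.
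\end{quote}
For $\ell=0$ the identity maps work.

Stage $\ell$ consists of $h$ probing rounds and one closing round. Call block $i$ \emph{late} if $i>\ell(h+1)$, so that it is still unpublished when the stage ends. A \emph{test} is a triple $(t,e,y)$, where $t$ is a position in a late block, $e$ is a channel of layer $\ell$, and $1\le y<2^p$. Its statements $+$ and $-$ are the two lines of \eqref{eq threshold}, evaluated on the records $R^{\ell-1}(X)$.

\head{Probing Rounds.}
In round $j$, use the public coins to draw $Z_1,Z_2,Z_3$ independently from the law of $X_j$ given the board. Write $X[Z]$ for the input with $X_j$ replaced by $Z$. For each sample $Z$, the input $X[Z]$ is consistent at the start of the round. So $R^{\ell-1}(X[Z])$ comes from an execution.

The players run the cache of layer $\ell$ on these three sequences of records. Everyone can carry out the runs through block $j$, because the earlier blocks and the samples are public. Each later player $i$ continues the runs on $R_i^{\ell-1}(X_i)$ and writes the three resulting states, which takes $3W$ bits. Then $X_j$ is published.

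Consider a test $(t,e,y)$ in block $i$. Give $Z$ the sign $\sigma(Z)=+$ if the cache's code at $(t,e)$ on $R^{\ell-1}(X[Z])$ exceeds $y$, and the sign $-$ otherwise. That code is admissible, so statement $\sigma(Z)$ is true for $X[Z]$.

Let $\Phi_j^\pm(Z)$ be the part of the sum $\Phi^\pm$ contributed by the positions of block $j$ when its content is $Z$. Neither the query nor the other terms of the sum depend on $Z$, because each map $R_{i'}^{\ell-1}$ reads only its own block. Say that the round \emph{settles} the test if some sample $Z$ satisfies
\begin{equation}\label{eq settle}
 \Phi_j^{\sigma(Z)}(X_j)\ge\Phi_j^{\sigma(Z)}(Z).
\end{equation}
In that case, by \eqref{eq threshold}, statement $\sigma(Z)$ is also true for $X$. Player $i$ can compute the signs of the samples and check \eqref{eq settle} from $X_i$ and the board.

\head{Probability of Settling.}
Condition on the board before round $j$ and on all blocks other than $X_j$. This determines whether the test was settled in an earlier round, and it fixes the functions $\sigma$ and $\Phi_j^\pm$. The four items $X_j,Z_1,Z_2,Z_3$ are now independent and identically distributed.

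Call an item \emph{exceptional} if, when it takes the role of $X_j$, none of the other three satisfies \eqref{eq settle}. Of two items with the same sign $\sigma$, one has a value of $\Phi_j^\sigma$ at least as large as the other's, and that one is not exceptional. So at most two of the four items are exceptional. By symmetry, $X_j$ is exceptional with probability at most $1/2$. The test therefore remains unsettled after all $h$ probing rounds with probability at most $2^{-h}$.

\head{Closing Round.}
Each late player announces whether all of its tests have been settled. If one has not, the protocol gives up. Otherwise all tests are settled on every input that is still consistent. Give each test the sign of the first sample that settled it.

For a position $t$ in a late block and a channel $e$, let $y$ be the least index for which $(t,e,y)$ has sign $-$, or $y=2^p$ if there is none. Then $\rho(\alpha-\eta)\le y$. If $y>1$, the test $(t,e,y-1)$ has sign $+$, so $\rho(\alpha+\eta)\ge y$; for $y=1$ this is automatic. Thus $y$ is admissible, and it depends only on the board and the block containing $t$. For a position outside the late blocks, its block and all earlier ones are public at the end of the round, and we use the code $\rho(\alpha)$. Appending these codes to $R^{\ell-1}$ defines $R^\ell$ and proves the invariant.

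The total probability of giving up is at most $k\cdot Ld2^p\cdot2^{-h}\le0.01$. In all other cases, the last player reads the answer from $R_{c+1}^k(X_{c+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th timers}}\label{app timers}

\begin{lemma}\label{lm pointer}
Let players $1,\dots,c$ hold independent uniform functions $f_1,\dots,f_{c-1}:[m]\to[m]$ and $f_c:[m]\to\{0,\dots,4\}$, and let player $c+1$ hold an independent input. Put $a_1=1$ and $a_{j+1}=f_j(a_j)$. After any revealing protocol of bandwidth $\Lambda$, the law of $a_{c+1}$ given the board has expected distance at most
\[
 8c^2\Lambda/m+4\sqrt{c\Lambda/m}
\]
from uniform.
\end{lemma}

\begin{proof}
For $j<c$, let $\tau_j$ be the board just before $f_j$ is published. Let $\tau_c$ be the final board. Then $\tau_j$ determines $a_j$. Write $\mu_j$ for the law of $a_{j+1}$ given $\tau_j$.

For $j<c$ and $a\in[m]$, let $\mu_{j+1,a}$ be the law of $f_{j+1}(a)$ given $\tau_j$. Let $\kappa_j(a)$ be its relative entropy from uniform, in bits. Player $j+1$ writes nothing between $\tau_j$ and $\tau_{j+1}$, and the inputs are independent given the board. Therefore
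\begin{equation}\label{eq next}
 \mu_{j+1}=\mu_{j+1,\,a_{j+1}}.
\end{equation}
The coins and the other inputs are independent of $f_{j+1}$. Given them, $\tau_j$ is determined by the at most $c\Lambda$ bits that player $j+1$ has written. Subadditivity of entropy now gives
\begin{equation}\label{eq info}
 \E\sum_a\kappa_j(a)\le I(f_{j+1};\tau_j)\le c\Lambda.
\end{equation}

For a law $\mu$ on $[m]$, call $a$ \emph{heavy} if $\mu(a)>4/m$. The relative entropy of $\mu$ from uniform, in nats, is $\frac1m\sum_a\varphi(m\mu(a))$, where $\varphi(z)=z\ln z-z+1$. We have $\varphi\ge0$ everywhere and $\varphi(z)\ge z/2$ for $z\ge4$. So the mass of the heavy points is at most twice the relative entropy, in nats and hence also in bits.

For $j<c$, let $\beta_j$ be the expected heavy mass of $\mu_j$. Player $1$ is silent before $\tau_1$, so $\beta_1=0$. In \eqref{eq next}, separate the cases in which $a_{j+1}$ is heavy for $\mu_j$ and in which it is not. For $j\le c-2$, \eqref{eq info} yields
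\[
 \beta_{j+1}\le\beta_j+\frac4m\,\E\sum_a2\kappa_j(a)\le\beta_j+\frac{8c\Lambda}m .
\]
Make the same separation for $j=c-1$. By Pinsker's inequality and concavity, the expected distance of $\mu_c$ from uniform is at most
\[
 \beta_{c-1}+\frac4m\,\E\sum_a\sqrt{\kappa_{c-1}(a)}
 \le\frac{8c^2\Lambda}m+4\sqrt{\frac{c\Lambda}m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th timers}]
Take $c=O(k\lambda)$ from Lemma~\ref{lm simulation}, and let $m=\lfloor(L-N)/c\rfloor$. If $m=0$, then $L<2c$ and the claim follows from $W\ge1$. Otherwise $m\ge L/(4c)$.

Draw $f_1,\dots,f_c$ as in Lemma~\ref{lm pointer}. The input consists of $L-N-cm$ copies of a fixed word, then $c$ blocks of $m$ timers, then the tail. For $j<c$, the $a$th timer of block $j$ is $\langle m-a+f_j(a)-1\rangle$. If the $a$th timer of block $c$ is at position $t$, it is $\langle L-t+f_c(a)\rangle$.

When a timer $\langle u\rangle$ starts at position $t$, the next timer can start at position $t+u+1$. So the only timer of block $j$ that starts is the $a_j$th, and $\chi_L=f_c(a_c)=a_{c+1}$. In particular, the distribution has standard form.

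Apply Lemma~\ref{lm simulation}, with the initial words included in $X_1$ and the tail as $X_{c+1}$. Suppose that $W\le10^{-5}m/c^2$. With $\Lambda=3W$, the bound of Lemma~\ref{lm pointer} is less than $0.03$. Given the final board, $\chi_L$ is a function of $X_c$ and is independent of the tail. By Lemma~\ref{lm guess}, the last player is correct with probability at most $0.81$. By Lemma~\ref{lm simulation}, it is correct with probability at least $0.9-0.01$, a contradiction. Hence $W>10^{-5}m/c^2=\Omega(L/(k\lambda)^3)$.
\end{proof}

\begin{remark}[Randomized caches]\label{rem random}
Suppose a cache has a free random seed and, on each valid input stream, outputs some inadmissible code with probability at most $\delta$. Use a fresh public seed in each probing round. After conditioning on that seed, the probability of settling is bounded as before. Let $\zeta_\ell$ be the probability that the protocol completes stage $\ell$ without giving up, but $R^\ell(X)$ does not come from an execution. Each $X[Z]$ has the same joint law as $X$ with the board at the start of its round. Hence $\zeta_\ell\le\zeta_{\ell-1}+3h(\zeta_{\ell-1}+\delta)$, which gives $\zeta_k\le(3h+1)^k\delta$. The theorem therefore also holds for randomized caches with $\delta\le0.01\,(3h+1)^{-k}$.
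\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor cot}]
Here the model and its caches operate on $L+T$ positions. The token $x_{L+i}$ is a function of $r^k_{L+i-1}$, and the answer is a function of $r^k_{L+T}$. We build an equivalent model on $L$ positions with $k(T+1)$ layers, keeping the first $k$ layers.

For $i\in[T]$ and $\ell\in[k]$, layer $ki+\ell$ computes at position $L$ the codes of the original layer $\ell$ at position $L+i$. At other positions its values are zero. When this layer is reached, the record at $L$ determines the original records $r_L^{\ell-1},\dots,r_{L+i}^{\ell-1}$, and we take it as the query. Positions $s<L$ contribute their original weights and values. Position $L$ contributes the total weight and the weighted mean value of the original positions $L,\dots,L+i$. This reproduces $\alpha$. A cache for the new layer runs the original cache of layer $\ell$ and performs $i$ extra steps at position $L$. Thus $d$, $p$ and $W$ are unchanged.
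\end{proof}

\subsection{Proof of Theorem~\ref{th swaps}}\label{app swaps}

We need two lemmas. The first adapts to larger alphabets the interpolation of sparse functions used in population recovery by Lovett and Zhang \cite{lz}; see also \cite{wy}.

\begin{lemma}\label{lm interpolation}
Let $\cY\subseteq\mathbb{Z}^S$ have $K\ge1$ elements. Every $f:\cY\to[-1,1]$ agrees on $\cY$ with a linear combination of conjunctions, each consisting of at most $\log K$ conditions of the form $Y_i=u$. The coefficients can be chosen with total absolute value at most $K(2S+1)^{\log K}$.
\end{lemma}

\begin{proof}
We use induction on $S$. If $K=1$, which includes the case $S=0$, a constant suffices. Otherwise let $u_0$ be a most frequent value of the last coordinate. Every other value $u$ occurs $K_u\le K/2$ times. On the projection of $\cY$ to the first $S-1$ coordinates, let $f'(Y')=f(Y',u_0)$ where this is defined, and $0$ elsewhere. For $(Y',u)\in\cY$, put $f_u(Y')=f(Y',u)-f'(Y')\in[-2,2]$. On $\cY$ we have
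\[
 f(Y',Y_S)=f'(Y')+\sum_{u\ne u_0}\Ind[Y_S=u]\,f_u(Y').
\]
Apply the induction hypothesis to $f'$ and to each $f_u/2$. All resulting conjunctions have at most $\log K$ conditions. The total weight is at most
\[
 K(2S-1)^{\log K}+2\sum_{u\ne u_0}K_u(2S-1)^{\log K-1}\le K(2S+1)^{\log K}.\qedhere
\]
\end{proof}

The second is a mixing bound for interleaved products. Gowers and Viola \cite{gv} prove much stronger bounds of this kind for growing groups. For one fixed group there is a short proof.

\begin{lemma}\label{lm mixing}
There are absolute constants $C>0$ and $\gamma\in(0,1)$ with the following property. Let $G_1,\dots,G_{2n}$ be independent, and let $g_i\in A_5$ be a function of $G_i$ that takes each value with probability at least $1/120$. Let $G_{\rm o}$ and $G_{\rm e}$ collect the variables of odd and of even index. For $g\in A_5$, put $\Gamma(G_{\rm o},G_{\rm e})=\Ind[g_1\cdots g_{2n}=g]-1/60$. Then all functions $\phi,\psi$ with values in $[-1,1]$ satisfy
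\[
 \big|\E[\phi(G_{\rm o})\psi(G_{\rm e})\Gamma(G_{\rm o},G_{\rm e})]\big|\le C\gamma^n .
\]
\end{lemma}

\begin{proof}
Let primes denote independent copies. By two applications of Cauchy--Schwarz, the fourth power of the left side is at most
\begin{equation}\label{eq box}
 \E\big[\Gamma(G_{\rm o},G_{\rm e})\Gamma(G_{\rm o},G'_{\rm e})
 \Gamma(G'_{\rm o},G_{\rm e})\Gamma(G'_{\rm o},G'_{\rm e})\big].
\end{equation}
The four products in \eqref{eq box} are the endpoint of a walk on $A_5^4$ with the $n$ independent steps
\[
 (g_{2i-1}g_{2i},\ g_{2i-1}g'_{2i},\ g'_{2i-1}g_{2i},\ g'_{2i-1}g'_{2i}).
\]
For every $u\in A_5$, each of $(u,u,1,1)$, $(1,1,u,u)$, $(u,1,u,1)$ and $(1,u,1,u)$ occurs as a step with probability at least $120^{-4}$. The commutator of $(u,u,1,1)$ and $(u',1,u',1)$ is $([u,u'],1,1,1)$, and the other coordinates are isolated in the same way. Commutators generate $A_5$, so these steps generate $A_5^4$. They include the identity, so for some absolute $n_0$ every element of $A_5^4$ is a product of exactly $n_0$ of them.

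The law of the product of $n_0$ consecutive steps is thus a mixture that gives some absolute weight $\delta_0\in(0,1)$ to the uniform law. One independent uniform factor makes the endpoint uniform. So the endpoint is within $(1-\delta_0)^{\lfloor n/n_0\rfloor}$ of uniform. The integrand in \eqref{eq box} is bounded by $1$ and has mean zero for a uniform endpoint, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th swaps}]
Let $n=\lfloor(L/8)^{1/k}/2\rfloor$. If $n=0$, then $L^{1/k}<16$ and the claim is trivial. Otherwise $n\ge L^{1/k}/32$.

\head{Hard Distribution.}
Compose permutations from left to right. For each element of $A_5$, fix a way of writing it as a product of exactly four transpositions. A block of level $0$ is this string for a uniform element. A block of level $\ell$ consists of $2n$ independent blocks of level $\ell-1$. The input consists of copies of a fixed word, one block of level $k$, and the tail. The block fits because $4(2n)^k\le L/2\le L-N$.

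\head{Classes of Prefixes.}
Since $\eta=0$, each record is a function of the input up to its position. For strings $P,P'$ of equal length, write $P\sim_\ell P'$ if $Pz$ and $P'z$ have the same record $r^\ell$ at their last position, for every nonempty $z$ with $|Pz|\le L$. We use two facts.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $P\sim_\ell P'$, then $Pz\sim_\ell P'z$. So appending a string is a well-defined operation on classes.
\item Each $\sim_{\ell-1}$ class splits into at most $2^W$ classes of $\sim_\ell$. Indeed, suppose $P\sim_{\ell-1}P'$ and both leave the cache of layer $\ell$ in the same state. On every continuation the cache then receives the same records and outputs the same codes.
\end{enumerate}
Let $\tau_\ell$ list, for each $1\le i\le\ell$, the $\sim_i$ classes of the prefixes that end at the boundaries of the blocks of level $i$. The list $\tau_0$ is empty. The prefix before the first block is fixed. So by (i), fixing $\tau_\ell$ amounts to imposing one condition on each block of levels $1,\dots,\ell$: it must carry the class listed at its start to the class listed at its end. This has three consequences.
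\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The blocks of level $\ell$ are independent given $\tau_\ell$.
\item For $\ell\ge1$, the law of such a block given $\tau_\ell$ is its law given $\tau_{\ell-1}$, further conditioned on its own condition at level $\ell$.
\item The records $r^\ell$ inside such a block are functions of its content and $\tau_\ell$.
\end{enumerate}
Call $\tau_\ell$ \emph{balanced} if, given $\tau_\ell$, the product of each block of level $\ell$ takes each value in $A_5$ with probability within $1/6000$ of $1/60$. The empty list $\tau_0$ is balanced.

\head{One Layer.}
Condition on a balanced $\tau_{\ell-1}$. Consider a block $G$ of level $\ell$, and condition also on the string $P$ that precedes it. By (a), its sub-blocks $G_1,\dots,G_{2n}$ satisfy the hypothesis of Lemma~\ref{lm mixing}. The $\sim_{\ell-1}$ class of $PG$ is fixed. By (ii), its $\sim_\ell$ class takes at most $2^W$ values.

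We encode that class as a vector. An index $i=(e,t,q,y)$ consists of a channel of layer $\ell$, a position $t>|PG|$, a query, and a number $1\le y<2^p$. There are at most $2^{b+\lambda}$ indices. Summing over the positions of $G$, put
\[
 \Phi_i(G)=\sum_s w_{e,s,t}(r_s^{\ell-1},q)\big(v_{e,s,t}(r_s^{\ell-1},q)-\theta_y\big).
\]
By (c), $\Phi_i$ is a function of $G_{\rm o}$ plus a function of $G_{\rm e}$.

Consider the continuations $z$ with $|PGz|=t$ whose last position has query $q$ in channel $e$. The records $r^{\ell-1}$ in $P$ and in $z$ do not depend on $G$. In particular, neither does this set of continuations. By \eqref{eq threshold}, the code at $(t,e)$ exceeds $y$ exactly when $\Phi_i(G)$ lies in an upward half-line determined by $z$. Let $Y_i(G)$ be the number of these continuations for which that happens. Then $Y_i$ is a nondecreasing function of $\Phi_i$. The half-lines are nested, so $Y_i$ determines which continuations it counts.

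It follows that the vector $Y=(Y_i)_i$ and the $\sim_\ell$ class of $PG$ determine each other. Any $K$ distinct vectors are distinguished by some $K-1$ or fewer coordinates. So this remains true after we discard all but
\[
 S\le2^{\min\{W,\,b+\lambda\}}
\]
coordinates of $Y$.

Fix $g\in A_5$, and let $\Gamma$ be as in Lemma~\ref{lm mixing}. We first bound the correlation of $\Gamma$ with a conjunction of at most $W$ conditions $Y_i=u$. Call a set of the form $\{\iota(G_{\rm o})=\iota'(G_{\rm e})\}$ an \emph{equality set}. Its indicator is $\E_\xi[\xi(\iota(G_{\rm o}))\,\xi(\iota'(G_{\rm e}))]$, where $\xi$ assigns independent uniform signs to labels. Its correlation with $\Gamma$ is therefore at most $C\gamma^n$ in absolute value. An intersection of equality sets is again an equality set, since we can compare tuples of labels.

A condition $Y_i=u$ confines $\Phi_i$ to an interval. All ranges are finite, so it is the intersection of two strict comparisons between a function of $G_{\rm o}$ and a function of $G_{\rm e}$. The two sides of a comparison take at most $2\cdot60^{L/8}<2^L$ values in total. Replace these values by their ranks, written with $L$ bits, and split according to the most significant bit at which the two ranks differ. Each piece is an equality set: a side's label is its string of higher bits if it has the required bit there, and a symbol private to that side otherwise. The conjunction is thus a disjoint union of at most $L^{2W}$ equality sets.

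Now apply Lemma~\ref{lm interpolation} to $f(Y)=\operatorname{sign}\E[\Gamma\mid Y]$. This gives
\[
 \E\,\big|\Pr[g_1\cdots g_{2n}=g\mid Y]-1/60\big|=\E[f(Y)\Gamma]
 \le\varepsilon:=2^W(2S+1)^WL^{2W}C\gamma^n,
\]
where in $\varepsilon$ we use the upper bound on $S$. By (b), the law of $G$ given $Y$ here is its law given $\tau_\ell$. Apply Markov's inequality, sum over the $60$ choices of $g$, and average over $P$. The block $G$ violates the balance of $\tau_\ell$ with probability at most $360000\,\varepsilon$.

\head{All Layers.}
There are at most $L$ blocks of positive level. So $\tau_k$ is balanced except with probability $360000\,L\varepsilon$. Suppose this is at most $0.01$. The shift $\chi_L$ is the image of $0$ under the product of the top block, and $A_5$ is transitive. Hence the law of $\chi_L$ given $\tau_k$ has expected distance at most $0.02$ from uniform. The list $\tau_k$ depends only on the tokens before the tail, and it contains their $\sim_k$ class. The model's answer is therefore a function of $\tau_k$ and the tail. Lemma~\ref{lm guess} bounds its success probability by $0.8$, a contradiction.

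Thus $\varepsilon=\Omega(1/L)$. Taking logarithms gives $n=O\big(W(\log L+\min\{W,b+\lambda\})\big)$, which is the first claim. The other two follow because $\log L\le\lambda$ and $W(W+\log L)\le(W+\log L)^2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec hybrid}}\label{app constructions}

In this appendix, $\rho$ rounds to the nearest integer in $[2^p]$.

\subsection{Proof of Theorem~\ref{th hybrid}}

\begin{proof}
We give the encodings and then the two layers.

\head{Token and Position Encodings.}
The encoding of $x_t$ contains its index in $[|\cV|]$, the bit $\Delta_t=\Ind[x_t\in\cN]$, and its value $n_t$ as a number token, which is $0$ for other tokens. For swaps it also contains $u_t\in\R^5$, equal to $\mathbf e_i-\mathbf e_j$ for the transposition $(i\ j)$ and to $0$ for other tokens. For timers it contains $a_t$, equal to $a$ for $\langle a\rangle$ and to $0$ for other tokens. Position $t$ is encoded by $(1,t,t^2)$. A residual connection passes these coordinates to the second layer.

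\head{State-Space Layer.}
The Mamba-style recurrence $\nu_t=(1-\Delta_t)\nu_{t-1}+\Delta_tn_t$ of \cite{cdms}, started at $\nu_0=1$, keeps the last number. For swaps we also use
\[
 H_t=(I-u_tu_t^\top)H_{t-1},\qquad H_0=\mathbf e_0,
\]
which is a DeltaNet transition with a negative eigenvalue \cite{grazzi}. For $u_t=\mathbf e_i-\mathbf e_j$ the matrix exchanges coordinates $i$ and $j$. So $H_t=\mathbf e_{\chi_t}$, and $\chi_t$ is a linear function of $H_t$. For timers we use
\[
 \chi_t=\ReLU(\chi_{t-1}-1)+\ReLU(a_t-2L\chi_{t-1}),
\]
which matches Definition~\ref{def task} because $0\le a_t\le2L$. The numbers of states are $5N$ and $N(2L+1)$. One more ReLU unit gives the target position
\[
 \pi_t=t+1-N+\ReLU(N-\nu_t-\chi_t)=t+1-\min\{N,\nu_t+\chi_t\}.
\]

\head{Attention Layer.}
Let $\beta=\lceil\ln(4N|\cV|)\rceil$. Use the query $\beta(2\pi_t,-1)$, the key $(s,s^2)$ and the index of $x_s$ as the value, over the last $N$ positions. The score is $\beta\pi_t^2-\beta(s-\pi_t)^2$. At $t=L$ the target lies in the window, and the other positions have total softmax weight at most $Ne^{-\beta}$. The output is thus within $1/4$ of the index of $x_{\pi_L}$, and rounding recovers that index.

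The keys depend only on the position. It therefore suffices to store the position, the recurrent state and the last $N$ tokens.
\end{proof}

\subsection{Proof of Proposition~\ref{prop pure}}

\begin{proof}
(a) In the first layer, give position $s$ the score $\beta' s\Delta_s$, where $\beta'=\lceil\ln(4NL)\rceil$. Its value is $n_s$ for a number token and $1$ otherwise. If a number token has occurred, the latest one outweighs each other position by a factor of at least $e^{\beta'}$, so the output is within $1/4$ of $\nu_t$. If none has occurred, the output is $1=\nu_t$. The code is always $\nu_t$, and a cache needs to store only this number. The second layer is the attention layer of Theorem~\ref{th hybrid} with $\chi_t=0$. Its cache stores the last $N$ tokens.

(b) We use the usual tree of partial products, as in \cite{liu}. Let $a=\lceil L^{1/k}\rceil$. For $0\le\ell\le k$, partition $[L]$ into consecutive intervals of length $a^\ell$, the last one possibly shorter. We arrange that the record $r^\ell$ at the end of an interval of level $\ell$ determines the product of the swaps in that interval. This is true for $\ell=0$.

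In layer $\ell$, the last position of an interval uses one channel for each of its at most $a$ sub-intervals. That channel is masked to the last position of the sub-interval and copies the index of its product in $S_5$. Unused channels output a constant. The cache stores the at most $a$ products completed within the current interval.

To the first layer we add the channel from (a) that computes $\nu_t$, and $N$ channels that copy the last $N$ tokens to position $L$. These need $O(N\log|\cV|)$ bits of cache. No channel has a query that depends on the input, so $b=0$. The only interval of level $k$ is $[L]$. Hence $r_L^k$ determines $\chi_L$, $\nu_L$ and the last $N$ tokens, and with them the answer.
\end{proof}

\end{document}
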